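\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fU}{\mathfrak U}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The Price of Panel Counts: Minimax Estimation of the Effect of a Stationary Time-varying Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well panel counts reveal the effect of a time-varying covariate when that effect is not assumed to be log-linear. A count measures an integral of the event rate along the covariate path, so this is an inverse problem. For every stationary covariate with observed paths, and independent visits that are spread out and separated, we determine the minimax risk over reproducing kernel balls up to constants, at every sample size. Its order depends on the covariate only through the law of two values separated by an exponential lag. It is unchanged by an unknown baseline rate, non-proportional effects, or within-subject dependence with bounded covariance. Suppose that the covariate has dimension $p$ and needs time of order $h^d$ to move a distance $h$, and that its effect has Sobolev smoothness $s>p/2$. Under short-time positivity and regularity conditions, which we verify for Gaussian and stable examples, the minimax integrated squared error with about $J$ visits per subject has order $n^{-2s/(2s+p)}+(nJ)^{-2s/(2s+p+d)}$. For $d\ge1$ and a fixed visit law, even the event rate in a covariate stratum is not root-$n$ estimable. If the covariate is itself recorded only at a bounded number of uniformly distributed visits, then for $d>0$, under a local nondeterminism condition, the minimax order is $(n\log n)^{-2s/(2s+p+2d)}$.
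\end{abstract}

\section{Introduction}

In many studies of recurrent events, subjects are examined at a few visits. The number of events between two visits is then known, but the event times are not. Let $N(t)$ count the events up to time $t$, and let $X(t)$ be a $p$-dimensional covariate. Building on \cite{Lin,WZ}, Sun, Guo, Li, Tu and Sun \cite{Sun} studied such panel count data under the rate model
\begin{equation}\label{eq:loglinear}
E[dN(t)\mid X]=\exp\{\beta^\top X(t)\}\,d\Lambda(t).
\end{equation}
They developed root-$n$ inference for $\beta$ that is robust to within-subject dependence. In their theory, losing the event times does not change the rate at which the covariate effect is learned.

We ask whether this remains true without the log-linear form. Consider
\begin{equation}\label{eq:model}
E[dN(t)\mid X]=F(t,X(t))\,dt,
\end{equation}
where $F$ is smooth in the covariate and merely square integrable in time. This includes the proportional model $F(t,x)=\lambda(t)f(x)$ with both factors unknown. When event times are observed, so is the covariate value at each event. An $s$-smooth effect then has the usual squared error rate $n^{-2s/(2s+p)}$ \cite{Stone,HKST}. The covariate value at each event is also known for panel counts if the covariate is constant between visits. Otherwise it is lost. Each count measures only an integral of $F$ along the covariate path, like a ray in tomography.

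The closest earlier work concerns the additive functional model $Y=\int F(t,X(t))dt+\varepsilon$ \cite{MWY,McLean}. Wang and Ruppert \cite{WR} found its minimax prediction error in terms of an assumed eigenvalue decay. They left open when $F$ itself can be estimated consistently. The same structure underlies regressions of annual outcomes on the time spent in temperature bins \cite{SR}. Integration along an irregular path is known to have a smoothing effect \cite{GH,CG}, which for reversible Markov processes is measured by a resolvent norm \cite{KV}. The theory of inverse problems turns an assumed degree of smoothing into a rate \cite{CR}. We know of no result that determines this degree for panel counts, where the unknown baseline makes the operator acting on $f$ unknown too. Recent neural network theory treats exact event times \cite{YT}, or current status data with fixed covariates \cite{WuZhou}. The methods of \cite{Cao,SMMH} allow intermittently measured covariates, but use a log-linear effect and known event times.

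We estimate a weighted time average of $F(t,\cdot)$, which in the proportional model is $f$ up to scale. The main contributions are as follows.

(i) For every stationary covariate with observed paths, and independent visits that are spread out and separated, we find the minimax risk up to constants (Theorem~\ref{thm:general}). The result covers every bounded reproducing kernel and every bounded linear target. No Markov, Gaussian or mixing assumption is made. The estimator uses neither the covariate law nor an estimate of the baseline.

(ii) Under short-time conditions on the covariate, and for $s>p/2$, we show that its roughness index $d$ is added to its dimension (Theorem~\ref{thm:rate}). In our examples $d=0$ for step paths, $d=1$ for differentiable Gaussian paths, $d=2$ for diffusions, $d=1/H$ for Hurst index $H$, and $d=\alpha$ for $\alpha$-stable paths. Of order $n^{d/(2s+p)}$ covariate-independent visits per subject are necessary and sufficient to recover the usual rate.

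(iii) For any fixed design, stationary or not, the usual rate is unattainable if the path spends no positive time at a single value. Under the conditions in (ii) with $d\ge1$ and a fixed visit law, the event rate in a covariate stratum is not root-$n$ estimable (Theorem~\ref{thm:negative}).

(iv) Suppose that the covariate is recorded only at the visits, which are bounded in number and uniformly distributed. For $d>0$ we give an estimator that does not impute the path. Its rate has $2d$ in place of $d$, with a logarithmic gain, and it is minimax under a local nondeterminism condition (Theorem~\ref{thm:visit}).

For example, take $p=1$, $s=2$ and an Ornstein--Uhlenbeck covariate on the quantile scale. The usual rate $n^{-4/5}$ becomes $n^{-4/7}$ with panel counts, and $(n\log n)^{-4/9}$ when the path is unobserved as well.

Section~\ref{sec:method} defines the estimator and Section~\ref{sec:theory} gives its theory. Section~\ref{sec:visit} treats covariates recorded only at the visits. Section~\ref{sec:examples} gives examples and an extension to nonstationary diffusions with scheduled visits. Section~\ref{sec:discussion} concludes, and the proofs are in Appendix~\ref{sec:proofs}.

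\section{Estimation Methodology}\label{sec:method}

We observe $n$ independent and identically distributed subjects over the time interval $[0,1]$. A subject has a jointly measurable covariate path $X$ with values in a measurable space $\cX$, and finitely many visits $0=T_0<T_1<\dots<T_J\le1$. Write $T=(J,T_1,\dots,T_J)$ and call the law of $(X,T)$ the \emph{design}. Put
\[
I_j=(T_{j-1},T_j],\qquad \Delta N_j=N(T_j)-N(T_{j-1}),\qquad A_jF=\int_{I_j}F(t,X(t))\,dt .
\]
Except in Section~\ref{sec:visit}, the data are $X$, $T$ and the $\Delta N_j$. An extra subscript $i$ refers to subject $i$.

Let $\cH$ be a separable reproducing kernel Hilbert space on $\cX$ that contains the constants. Its kernel $K$ is measurable and scaled so that $K(x,x)\le1$. Write $K_x=K(x,\cdot)$ and $\|F\|_*^2=\int_0^1\|F(t,\cdot)\|_\cH^2\,dt$. We identify $g\in\cH$ with the function $F(t,x)=g(x)$.

Fix $M\ge\|1\|_\cH+1/2$. For a given design, let $\mathcal P$ be the set of laws under which, for some $F$ with $\|F\|_*\le M$ and all real $a_j$,
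\begin{equation}\label{eq:class}
E[\Delta N_j\mid X,T]=A_jF,\qquad
\operatorname{Var}\Big(\sum_ja_j\Delta N_j\,\Big|\,X,T\Big)\le M^2\sum_j|I_j|a_j^2 .
\end{equation}
The variance bound leaves the form of the dependence unspecified. For large enough $M$ it holds for a Poisson process with a bounded rate multiplied by an independent, possibly time-varying, frailty of bounded variance. If the gaps $|I_j|$ are bounded below, it suffices that $E[N(1)^2\mid X,T]$ be bounded.

Let $w$ be a Lipschitz probability density on $\mathbb R$ that vanishes outside $[\tau_0,\tau_1]\subset(0,1]$. Define
\[
\bar F(x)=\int_0^1w(t)F(t,x)\,dt .
\]
This is the average event rate at covariate level $x$. The target is $\psi=B\bar F$, where $B$ is a bounded linear map from $\cH$ to a separable Hilbert space $\mathcal K$. For instance, $B$ may be a point evaluation or the inclusion of $\cH$ in $L_2$.

For weights $a_{ij}\in\mathcal K$, let
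\[
\mathcal E(a)=\sup_{\|F\|_*\le1}\Big\|\sum_{i,j}a_{ij}A_{ij}F-B\bar F\Big\|^2+\sum_{i,j}|I_{ij}|\,\|a_{ij}\|^2 .
\]
This criterion depends only on the observed paths and visits. It is continuous and strongly convex, so it has a unique minimizer $\hat a$. We estimate $\psi$ by
\begin{equation}\label{eq:est}
\hat\psi=\sum_{i,j}\hat a_{ij}\,\Delta N_{ij}.
\end{equation}
This applies the principle of minimax linear estimation \cite{Donoho,JN,HW}. Allowing arbitrary dependence on time makes the problem linear and removes the need to estimate a baseline. For a real target, $\hat a$ solves
\[
\sum_{i',j'}\hat a_{i'j'}\int_{I_{ij}\cap I_{i'j'}}K(X_i(t),X_{i'}(t))\,dt+|I_{ij}|\hat a_{ij}
=\int_{I_{ij}}w(t)\,BK_{X_i(t)}\,dt .
\]
By \eqref{eq:class}, the mean squared error given the paths and visits is at most $M^2\mathcal E(\hat a)$. Hence, if $M$ is known, the ball around $\hat\psi$ with squared radius $M^2\mathcal E(\hat a)/\alpha$ has coverage at least $1-\alpha$ under every design.

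\section{Asymptotic Theory}\label{sec:theory}

Lower bounds will be proved in the submodel $\mathcal P_0\subset\mathcal P$ in which, given $(X,T)$, the process $N$ is Poisson with rate $1+g(X(t))$ and $\|g\|_\cH\le1/2$. Define
\[
\fM_n=\inf_{\tilde\psi}\sup_{\mathcal P_0}E\|\tilde\psi-\psi\|^2,\qquad
\fU_n=\sup_{\mathcal P}E\|\hat\psi-\psi\|^2 .
\]
The infimum is over all estimators, including those that know the design. Every model between $\mathcal P_0$ and $\mathcal P$ has minimax risk between $\fM_n$ and $\fU_n$.

The number $\delta\in(0,1]$ will represent the typical gap between visits and may depend on $n$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $\delta$ or a bandwidth $h$. We use the following conditions, with a constant $L\ge1$.

\begin{itemize}
\item[(C1)] $X$ is the restriction of a jointly measurable, strictly stationary process on $\mathbb R$ that is independent of $T$.
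\item[(C2)] For each interval $W\subset[\tau_0,\tau_1]$ of length at most $\delta$, there is a probability measure $\rho_W$ on $W^+=\{t\in[0,1]:\operatorname{dist}(t,W)\le L\delta\}$ such that, for all measurable $\varphi\ge0$,
\[
E\sum_{0\le k<j\le J,\ j-k\le L}\varphi(T_k,T_j)\ \ge\ \frac1{L\delta}\int_W\int\varphi(u,v)\,\rho_W(du)\,dv .
\]
\item[(C3)] Almost surely, $|I_j|\ge\delta/L$ for all $j$.
\end{itemize}

Condition (C2) says that the visits are spread out. Suppose, as in \cite{Sun,WZ}, that $J$ is bounded, the visits are separated, and their intensity is bounded below on $[\tau_0,\tau_1]$. Then (C2) and (C3) hold with $\delta=1$ and $\rho_W$ the point mass at zero. For an example with frequent visits, let $\delta\le\tau_0/6$ and take the points $\delta(2j+\xi_0+\xi_j)$, $j\ge1$, that fall in $[0,1]$. Here the $\xi_j$ are independent, $\xi_0$ is uniform on $(0,2)$ and the others are uniform on $(0,1)$. Both conditions hold with $L=16$, and with $\rho_W$ uniform on an interval of length $\delta/2$ centered $2\delta$ before the midpoint of $W$.

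Define
\begin{gather*}
\Gamma_t(g)=E[g(X(0))g(X(t))],\qquad
\cQ(g)=\frac1\delta\int_0^\infty e^{-t/\delta}\,\Gamma_t(g)\,dt,\\
\cI(F)=E\sum_j\frac{(A_jF)^2}{|I_j|}.
\end{gather*}
The form $\cI$ is the Poisson information at the constant rate one. The form $\cQ$ involves only two covariate values separated by an exponential lag. The next lemma, which compares them, is the central step.

\begin{lem}\label{lem:key}
Under (C1), $\cQ$ is nonnegative and, for every bounded interval $I$ and $g\in\cH$,
\begin{equation}\label{eq:interval}
E\Big(\int_Ig(X(t))\,dt\Big)^2\le(|I|+2\delta)^2\cQ(g).
\end{equation}
Under (C1) and (C3), $\cI(g)\le C\cQ(g)$. Under (C1) and (C2),
\begin{equation}\label{eq:key}
\cQ(\bar F)\le C\,\cI(F)\qquad\text{whenever }\|F\|_*<\infty .
\end{equation}
The constant $C$ depends only on $L$ and $w$.
\end{lem}

In particular $\cI(\bar F)\lesssim\cI(F)$ under (C1)--(C3). No dependence on time, however rough, can make a given average effect much harder to detect than its time-constant version.

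Let $Q$ be the nonnegative self-adjoint operator on $\cH$ with $\langle Qg,g\rangle=\cQ(g)$, and put
\[
\cR_n(Q)=\inf_D\Big\{\|B-DQ^{1/2}\|^2+\frac1n\|D\|_\HS^2\Big\}.
\]
The infimum is over Hilbert--Schmidt operators $D:\cH\to\mathcal K$, and the first norm is the operator norm. This is the minimax risk of linear estimators of $Bg$ over the unit ball of $\cH$, when $Q^{1/2}g$ is observed in white noise of level $n^{-1/2}$.

\begin{theorem}[Minimax risk]\label{thm:general}
Under (C1) and (C2), $\fU_n\le CM^2\cR_n(Q)$. Under (C1) and (C3), $\fM_n\ge c\,\cR_n(Q)$. Both bounds hold for all $n$, with positive constants depending only on $L$ and $w$. If the law of $X$ and $\delta$ are fixed and $B$ is the inclusion in $L_2$ of the law of $X(0)$, then $\cR_n(Q)\to0$.
\end{theorem}

The passage from Lemma~\ref{lem:key} to Theorem~\ref{thm:general} uses known arguments for ellipsoids; compare \cite{JN} and, for random designs, \cite{PWX}. What is new is that $\mathcal P$ and $\mathcal P_0$ are governed by the same explicit form.

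To obtain rates, from now on let $\cX=[0,1]^p$ and let $\cH$ be the Sobolev space $H^s$ with $s>p/2$. Unless stated otherwise, $B$ is the inclusion in $L_2([0,1]^p)$. The next conditions involve a roughness index $d\ge0$ and a constant $t_0\in(0,1]$.

\begin{itemize}
\item[(R1)] $X(0)$ has a density that is bounded above and away from zero.
\item[(R2)] $\Gamma_t(g)\ge0$ for all $g\in\cH$ and $0\le t\le t_0$.
\item[(R3)] For each $\epsilon>0$ there is $\kappa>0$ such that $\Pr\{|X(t)-X(0)|>h\mid X(0)\}\le\epsilon$ almost surely whenever $0<h\le1$ and $|t|\le\kappa h^d$.
\item[(R4)] If $d>0$, there are an open cube $\cX_0\subset(0,1)^p$, an integer $m>d$ and $C<\infty$ such that, for $G\in C_c^\infty(\cX_0)$ and $0<|t|\le t_0$, almost surely
\[
\big|E[\partial_1^mG(X(t))\mid X(0)]\big|\le C|t|^{-m/d}\|G\|_\infty .
\]
\end{itemize}

Condition (R2) is positive dependence over short lags. Condition (R3) says that the covariate rarely moves much further than $t^{1/d}$ in time $t$. Condition (R4) says that its conditional law is smooth on that scale.

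\begin{theorem}[Rate of convergence]\label{thm:rate}
Let
\[
r_n=n^{-2s/(2s+p)}+(n/\delta)^{-2s/(2s+p+d)} .
\]
Under (C1), (C2) and (R1)--(R3), $\fU_n\lesssim r_n$. Under (C1), (R4) and $EJ\le L/\delta$, $\fM_n\gtrsim r_n$.
\end{theorem}

The estimator \eqref{eq:est} does not use $d$ or $\delta$, and neither bound requires separated visits. The lower bound holds for every covariate-independent schedule with the stated mean number of visits. When $1/\delta\lesssim n^{d/(2s+p)}$, the order of the risk depends only on $n/\delta$, the total number of visits. Beyond that threshold, further visits do not improve the rate.

\begin{theorem}[Two impossibility results]\label{thm:negative}
Let the design be fixed.

(a) Suppose that almost surely $X(t)\ne X(u)$ for Lebesgue almost every $(t,u)\in[0,1]^2$. Then $n^{2s/(2s+p)}\fM_n\to\infty$. Condition (C1) is not required.

(b) Assume (C1), (R1), (R4) with $d\ge1$, and $EJ<\infty$. Let the hyperplane $\{x_1=z\}$ meet $\cX_0$, and take $Bg=E[g(X(0))\mid X_1(0)\le z]$. Then
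\[
\fM_n\gtrsim\frac{\log n}{n}\quad\text{if }d=1,\qquad
\fM_n\gtrsim n^{-(2s+1)/(2s+d)}\quad\text{if }d>1 .
\]
\end{theorem}

The target in (b) is the event rate per unit of person-time in a stratum. With exact event times on $[0,1]$, a weighted ratio of events to exposure estimates it at the root-$n$ rate. With panel counts, no estimator does so uniformly over a Sobolev ball, however large $s$ is.

\section{Covariates Recorded Only at the Visits}\label{sec:visit}

Now suppose that the data are only $T$ and $\{X(T_j),N(T_j)\}_{j=0}^J$. We use two further conditions.

\begin{itemize}
\item[(V1)] $J\le L$ and $\Pr(J\ge2)>0$. Given $J$, the visits $T_1,\dots,T_J$ are the order statistics of a uniform sample on $[0,1]$.
\item[(V2)] There are $\cX_0$, $m$ and $C$ as in (R4) such that, for $u_0=0$, $k\le L+1$, all $t,u_1,\dots,u_k\in[0,1]$ and $G\in C_c^\infty(\cX_0)$, almost surely
\[
\big|E[\partial_1^mG(X(t))\mid X(u_0),\dots,X(u_k)]\big|\le C\big(\min_l|t-u_l|\big)^{-m/d}\|G\|_\infty .
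\]
\end{itemize}

Condition (V2) is a form of local nondeterminism: the path cannot be interpolated more accurately than its roughness suggests. It is needed only for the lower bound.

The estimator uses the covariate at an earlier visit as an instrument. For $d>0$ and large $n$, put $h=(n\log n)^{-1/(2s+p+2d)}$ and $t_1=\min(t_0,\tau_0)$, and define
\[
V(r)=\log^+\frac{t_1}{\max(r,h^d)},\qquad
\Psi(u,v)=-\frac{\partial}{\partial v}\{w(v)V(v-u)\},\qquad \gamma=V(0)h^{2s+d}.
\]
Define $\hat b\in\cH$ and a finite-rank operator $\hat S$ on $\cH$ by
\begin{align*}
\hat b&=\frac1n\sum_i\sum_{1\le k<j\le J_i}\Psi(T_{ik},T_{ij})\{N_i(T_{ij})-N_i(T_{ik})\}\,K_{X_i(T_{ik})},\\
\hat Sg&=\frac1n\sum_i\sum_{1\le k<j\le J_i}w(T_{ij})V(T_{ij}-T_{ik})\,g(X_i(T_{ij}))\,K_{X_i(T_{ik})}.
\end{align*}
We show in the proof that $E\hat b=(E\hat S)\bar F$ exactly, whatever the dependence of $F$ on time. Pairs of visits thus stand in for the unseen part of the path. Let $\tilde F=(\hat S+\gamma)^{-1}\hat b$, truncated pointwise to $[-n,n]$, and let $\tilde F=0$ if the inverse does not exist. This is a regularized instrumental equation of the kind studied in \cite{HH,CR}. Of the covariate law, it uses only $d$ and $t_0$.

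\begin{theorem}[Rate without the path]\label{thm:visit}
Let the design be fixed, let $d>0$, and assume (C1) and (V1). Put $r_n'=(n\log n)^{-2s/(2s+p+2d)}$. Under (R1)--(R3), $\sup_{\mathcal P}E\|\tilde F-\bar F\|_2^2\lesssim r_n'$. Under (V2), every estimator $\check F$ based on these data has $\sup_{\mathcal P_0}E\|\check F-\bar F\|_2^2\gtrsim r_n'$. Both bounds hold for all large $n$.
\end{theorem}

Condition (V1) implies (C2) with $\delta=1$, after enlarging $L$. Theorems~\ref{thm:rate} and \ref{thm:visit} therefore compare the two kinds of data under the same design. The logarithm comes from visits that happen to be close together, as in case 2 interval censoring \cite{Birge}.

\section{Examples}\label{sec:examples}

Let $\Phi$ be the standard normal distribution function. Let $\operatorname{fold}(y)=\operatorname{dist}(y,2\mathbb Z)$, which reflects the line into $[0,1]$.

\begin{prop}\label{prop:examples}
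Let the coordinates of $X$ be independent copies of one of the following processes. Then $X$ is stationary and satisfies (R1)--(R4) with the stated $d$.

(a) A uniform value that is redrawn at the points of a homogeneous Poisson process. Here $d=0$.

(b) $\Phi(Y(t))$, where $Y$ is a stationary standard Gaussian process whose correlation satisfies $1-r(t)\asymp|t|^{2H}$ as $t\to0$, with $0<H\le1$. Here $d=1/H$. Condition (V2) also holds if $H<1$ and $Y$ has a spectral density at least $c(1+|\omega|)^{-1-2H}$ for some $c>0$.

(c) $\operatorname{fold}(\xi+Y(t))$, where $Y$ is a two-sided symmetric $\alpha$-stable L\'evy process, $0<\alpha\le2$, and $\xi$ is independent and uniform on $(0,2)$. Here $d=\alpha$, and (V2) also holds.
\end{prop}

Part (b) with $H=1$ covers every stationary standard Gaussian process that is mean-square differentiable and not constant in time. Even analytic paths therefore cost one extra dimension.

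Condition (R2) cannot simply be omitted. The process $\operatorname{fold}(\xi+t)$ satisfies (R1) and (R3) with $p=d=1$, but $\cQ(\cos\pi k\,\cdot)=\{2(1+\pi^2k^2\delta^2)\}^{-1}$. Assume (C1) and (C3) with $\delta=1$, and apply Lemma~\ref{lem:lower} below to the functions $c\nu^{-s-1/2}\cos\pi kx$, $\nu<k\le2\nu$, with $\nu\asymp n^{1/(2s+3)}$. This gives $\fM_n\gtrsim n^{-2s/(2s+3)}$, which is of larger order than $r_n$.

For diffusions, neither stationarity nor random visits are needed.

\begin{prop}\label{prop:diffusion}
Let $dY=b(t,Y)dt+\sigma(t,Y)d\mathbb W$, where $\mathbb W$ is a $p$-dimensional Brownian motion. Assume that $b$ and $\sigma$ are bounded with all their derivatives, that $\sigma\sigma^\top$ is uniformly elliptic, and that $Y(0)$ has a density bounded away from zero on $[0,1]^p$. Let $X$ be $Y$ clipped coordinatewise to $[0,1]^p$. Let the visits be independent of $Y$, possibly deterministic, with $T_J=1$, $\max_j|I_j|\le L\delta$ and $EJ\le L/\delta$. Take $w=1$ on $[0,1]$, and let $B$ be the restriction to $L_2(\cX_0)$ for an open cube $\cX_0$ with closure in $(0,1)^p$. Then $\fM_n\asymp\fU_n\asymp r_n$ with $d=2$.
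\end{prop}

\section{Discussion and Concluding Remarks}\label{sec:discussion}

The root-$n$ theory for model \eqref{eq:loglinear} owes much to its parametric form. Once the shape of the effect is unknown, movement of the covariate between visits can cost a power of $n$. Under our conditions this cost is set by the roughness of the covariate. An unknown baseline and within-subject dependence cost only constants.

Three extensions need no further proof. The upper bounds use only the two moments in \eqref{eq:class}, so they apply to other accumulated outcomes, such as costs or yields. The lower bounds apply to interval-censored failure times, because the interval containing the first Poisson event is a function of the counts. Finally, Theorems~\ref{thm:general} and \ref{thm:rate} persist, with changed constants, if the design has a density between two positive constants relative to a design satisfying their conditions. Indeed, Lemmas~\ref{lem:upper} and \ref{lem:lower} involve the design only through $\cI$.

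We have not determined the rates for general nonstationary covariates, for $s\le p/2$, or for visits timed by the covariate path. The lower bound in Theorem~\ref{thm:visit} is not established for differentiable paths. The confidence ball of Section~\ref{sec:method} yields a robust test of the log-linear form when $M$ is known, but we do not claim that this test has optimal power.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\mathcal L$ be the closed span in $L_2(\Pr)$ of the variables $g(X(u))$, with $g\in\cH$ and $u\in\mathbb R$. In this proof $\|\cdot\|$ is its norm. By stationarity, $U_tg(X(u))=g(X(u+t))$ extends to a unitary group on $\mathcal L$. The group is strongly continuous, because
\[
\|g(X(t))-g(X(0))\|^2=E\int_0^1\{g(X(u+t))-g(X(u))\}^2du\to0\qquad(t\to0)
\]
by continuity of translation in $L_2$ and bounded convergence. Put
\[
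R=\frac1\delta\int_0^\infty e^{-t/\delta}U_t\,dt,\qquad
R_t=RU_{-t}=\frac{e^{-t/\delta}}\delta\int_{-t}^\infty e^{-u/\delta}U_u\,du .
\]
The absolute difference of two independent exponential variables with mean $\delta$ is again exponential with mean $\delta$. Hence $\cQ(g)=\|Rg(X(0))\|^2\ge0$. Each $R_t$ is a contraction, and its strong derivative satisfies
\begin{equation}\label{eq:deriv}
R_t'=\delta^{-1}(U_{-t}-R_t),\qquad \|R_t'\|\le2/\delta .
\end{equation}
Equivalently, $U_t=U_tR-\delta\frac{d}{dt}U_tR$. Apply this to $g(X(0))$ and integrate over $I$ to get \eqref{eq:interval}. Under (C3), it follows that $\cI(g)\le(1+2L)^2\cQ(g)$.

To prove \eqref{eq:key}, let $y(t)=F(t,X(t))\in\mathcal L$ and $Y(t)=\int_0^ty(u)du$. Multiply $w$ by a partition of unity consisting of tent functions of width $\delta$. This gives $w=\sum_lw_l$ with at most $5/\delta$ terms. Each $w_l$ is bounded by $C$, is $C/\delta$-Lipschitz, and vanishes outside an interval $W_l\subset[\tau_0,\tau_1]$ of length at most $\delta$. Put $\bar F_l=\int w_l(t)F(t,\cdot)dt$.

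Since $R_ty(t)=R\,F(t,X(0))$, integration by parts gives, for any $u\in[0,1]$,
\[
R\bar F_l(X(0))=\int w_l(t)R_ty(t)\,dt=-\int_{W_l}\{w_l'(t)R_t+w_l(t)R_t'\}\{Y(t)-Y(u)\}\,dt .
\]
By \eqref{eq:deriv} and the Cauchy--Schwarz inequality,
\[
\cQ(\bar F_l)\le\frac C\delta\int_{W_l}\|Y(t)-Y(u)\|^2dt .
\]
Average over $u\sim\rho_{W_l}$ and apply (C2):
\[
\cQ(\bar F_l)\le C\,E\sum_{0<j-k\le L}1\{T_k,T_j\in W_l^+\}\,\|Y(T_j)-Y(T_k)\|^2 .
\]
Here the norm averages over $X$ and the expectation averages over $T$. For each pair in the sum,
\[
\|Y(T_j)-Y(T_k)\|^2\le|W_l^+|\sum_{k<q\le j}\frac{\|Y(T_q)-Y(T_{q-1})\|^2}{|I_q|}.
\]
Each $q$ occurs for at most $L^2$ pairs, and $X$ is independent of $T$. Therefore
\[
\cQ(\bar F_l)\le C\delta\,E\sum_{q:\,I_q\subset W_l^+}\frac{(A_qF)^2}{|I_q|}.
\]
The sets $W_l^+$ have overlap bounded in terms of $L$. Consequently
\[
\cQ(\bar F)\le\frac5\delta\sum_l\cQ(\bar F_l)\le C\cI(F).
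\]

\subsection{Proof of Theorem~\ref{thm:general}}

The next two lemmas hold for every design and every square integrable probability density $w$ on $[0,1]$.

\begin{lem}\label{lem:upper}
Let $Q$ be a bounded nonnegative self-adjoint operator on $\cH$ with $\langle Q\bar F,\bar F\rangle\le C_0\cI(F)$ for all $F$. Then $\fU_n\le CM^2\cR_n(Q)$, where $C$ depends only on $C_0$ and $\|w\|_2$.
\end{lem}

\begin{proof}
Fix $D$ and an orthonormal basis $(e_k)$ of $\mathcal K$. We have
\[
|\langle DQ^{1/2}\bar F,e_k\rangle|^2\le C_0\|D^*e_k\|^2\,\cI(F).
\]
Consider the Hilbert space of $(X,T)$-measurable sequences $(a_j)_{j\le J}$ with squared norm $E\sum_j|I_j|a_j^2$. In it, $(A_jF/|I_j|)_j$ has squared norm $\cI(F)$. Apply the Riesz theorem for each $k$ on the closure of the set of these sequences, and combine the coordinates. This gives $\mathcal K$-valued weights $\alpha_j(X,T)$ with
\[
E\sum_j\alpha_jA_jF=DQ^{1/2}\bar F\ \text{ for all }F,\qquad E\sum_j|I_j|\,\|\alpha_j\|^2\le C_0\|D\|_\HS^2 .
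\]
Let $\mathcal T_iF=\sum_j\alpha_{ij}A_{ij}F$. For fixed $i$, the representers $1\{t\in I_{ij}\}K_{X_i(t)}$ of the functionals $A_{ij}$ are orthogonal, with squared norms at most $|I_{ij}|$. Thus $E\|\mathcal T_i\|_\HS^2\le C_0\|D\|_\HS^2$. The $\mathcal T_i$ are independent, so
\[
E\Big\|\frac1n\sum_i(\mathcal T_i-E\mathcal T_i)\Big\|_\HS^2\le\frac{C_0}n\|D\|_\HS^2 .
\]
Since $\|\bar F\|_\cH\le\|w\|_2\|F\|_*$,
\[
E\,\mathcal E(\hat a)\le E\,\mathcal E(\alpha/n)\le2\|w\|_2^2\|B-DQ^{1/2}\|^2+\frac{3C_0}n\|D\|_\HS^2 .
\]
Now use $\fU_n\le M^2E\,\mathcal E(\hat a)$ and minimize over $D$.
\end{proof}

\begin{lem}\label{lem:lower}
Let $g_1,\dots,g_\nu$ satisfy $\|\sum_k\theta_kg_k\|_\cH\le1$ for all $\theta\in[-1,1]^\nu$. Let $\Omega_{kl}=\langle Bg_k,Bg_l\rangle$, and let $\Sigma$ be the Gram matrix of the $g_k$ for the form $\cI$. Then
\[
\fM_n\ge\frac1{4\pi^2}\tr\{\Omega(\mathrm{Id}+n\Sigma)^{-1}\}.
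\]
\end{lem}

\begin{proof}
We use the van Trees argument \cite{GL}. Take the rate $1+\frac12\sum_k\theta_kg_k$, which is at least $1/2$. Give $\theta$ the density $\prod_k\cos^2(\pi\theta_k/2)$ on $[-1,1]^\nu$. Let $\zeta$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the data. The prior has information $\pi^2\mathrm{Id}$ and the Poisson counts have information at most $n\Sigma/2$. Hence $E\zeta\zeta^\top\preceq\pi^2(\mathrm{Id}+n\Sigma)$.

For the posterior mean $\hat\theta$, integration by parts gives $E(\hat\theta-\theta)\zeta^\top=\mathrm{Id}$. By the matrix Cauchy--Schwarz inequality, $E(\hat\theta-\theta)^{\otimes2}\succeq(E\zeta\zeta^\top)^{-1}$. The Bayes risk for $\psi$ equals $\frac14\tr\{\Omega\,E(\hat\theta-\theta)^{\otimes2}\}$, and it is at most $\fM_n$.
\end{proof}

The upper bound of the theorem follows from Lemmas~\ref{lem:key} and \ref{lem:upper}. For the lower bound, let $\Pi$ range over the nonnegative self-adjoint finite-rank operators on $\cH$ with trace at most one. Then
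\[
\cR_n(Q)=\inf_D\sup_\Pi\Big[\tr\{(B-DQ^{1/2})\Pi(B-DQ^{1/2})^*\}+\frac1n\|D\|_\HS^2\Big].
\]
In either order of optimization, comparison with $D=0$ restricts $D$ to the weakly compact ball $\|D\|_\HS^2\le n\|B\|^2$. The bracket is convex and weakly lower semicontinuous in $D$, and affine in $\Pi$. Under these conditions Fan's minimax theorem \cite{Fan} allows the infimum and supremum to be exchanged.

Write $\Pi=\sum_kg_k\otimes g_k$ with orthogonal $g_k$ and $\sum_k\|g_k\|_\cH^2\le1$. These $g_k$ satisfy the hypothesis of Lemma~\ref{lem:lower}. Let $\Sigma_Q$ be their Gram matrix for $\cQ$. For any linear map $Z:\mathbb R^\nu\to\cH$ and $b\in\mathbb R^\nu$,
\[
\min_{v\in\cH}\{|b-Z^*v|^2+\|v\|_\cH^2/n\}=b^\top(\mathrm{Id}+nZ^*Z)^{-1}b .
\]
Apply this in each coordinate of $\mathcal K$, with $Z\theta=Q^{1/2}\sum_k\theta_kg_k$. It shows that the infimum over $D$ is $\tr\{\Omega(\mathrm{Id}+n\Sigma_Q)^{-1}\}$. By Lemma~\ref{lem:key}, $\Sigma\preceq C\Sigma_Q$. Lemma~\ref{lem:lower} now gives $\fM_n\ge c\,\cR_n(Q)$.

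For the last assertion, $B$ is Hilbert--Schmidt because $K(x,x)\le1$. If $\cQ(g)=0$, then \eqref{eq:interval} and mean-square continuity give $g(X(0))=0$ almost surely. Thus $\ker Q\subset\ker B$. As $\gamma\downarrow0$, the self-adjoint operators $\gamma(Q+\gamma)^{-1}$ converge strongly to the projection on $\ker Q$. Since $B$ is compact, $\|\gamma B(Q+\gamma)^{-1}\|\to0$. Take $D=B(Q+\gamma)^{-1}Q^{1/2}$, and let first $n\to\infty$ and then $\gamma\downarrow0$.

\subsection{Proof of Theorem~\ref{thm:rate}}

We use the standard extension, embedding, interpolation and polynomial approximation properties of Sobolev spaces on cubes.

\begin{lem}\label{lem:short}
Assume (C1), (R1) and (R3). There are $\kappa\in(0,1]$ and $c,C>0$ such that, for $g\in\cH$, $0<h\le1$ and $0\le t\le\kappa h^d$,
\begin{align}
\Gamma_t(g)&\ge c\|g\|_2^2-Ch^{2s}\|g\|_\cH^2,\label{eq:short}\\
\|g\|_\infty^2&\le Ch^{-p}\big(\|g\|_2^2+h^{2s}\|g\|_\cH^2\big).\label{eq:sup}
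\end{align}
\end{lem}

\begin{proof}
Extend $g$ to $\mathbb R^p$ by an operator that is bounded on both $L_2$ and $H^s$. Let $o_r(x)=\sup_{|y-x|\le r}|g(y)-g(x)|$, and fix $0<\vartheta<\min(1,s-p/2)$. Apply the embedding $H^s\subset C^\vartheta$ to $g(h\,\cdot)$ on unit balls. This gives \eqref{eq:sup}. Integrating over the centers of the balls also gives, for $\epsilon\le1$,
\[
\int o_{\epsilon h}^2\le C\epsilon^{2\vartheta}\big(\|g\|_2^2+h^{2s}\|g\|_\cH^2\big).
\]
Split according to whether $|X(t)-X(0)|\le\epsilon h$, and use (R3) in both time directions. For $t\le\kappa(\epsilon)(\epsilon h)^d$ we obtain
\[
E\{g(X(t))-g(X(0))\}^2\le E\,o_{\epsilon h}^2(X(0))+4\epsilon\,\Gamma_0(g).
\]
The left side equals $2\Gamma_0(g)-2\Gamma_t(g)$. By (R1), $\Gamma_0(g)\asymp\|g\|_2^2$ and $E\,o_{\epsilon h}^2(X(0))\lesssim\int o_{\epsilon h}^2$. A small fixed $\epsilon$ gives \eqref{eq:short}.
\end{proof}

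\emph{Upper bound.} Put $u=t_0\delta$ and $\ell=\min(\kappa h^d,u/2)$. By \eqref{eq:interval} and (R2),
\[
9\delta^2\cQ(g)\ge2\int_0^u(u-t)\Gamma_t(g)\,dt\ge u\int_0^\ell\Gamma_t(g)\,dt .
\]
Let $\eta=1+\delta h^{-d}$, so that $\delta^2/(u\ell)\lesssim\eta$. Then \eqref{eq:short} gives
\begin{equation}\label{eq:interp}
\|Bg\|^2\lesssim\eta\,\langle Qg,g\rangle+h^{2s}\|g\|_\cH^2 .
\end{equation}
With $\gamma=h^{2s}/\eta$, this says that $\|B(Q+\gamma)^{-1/2}\|^2\lesssim\eta$.

Piecewise polynomial approximation provides an orthogonal projection $P_h$ in $L_2$ of rank $O(h^{-p})$ with $\|B-P_hB\|\lesssim h^s$. Take $D=P_hB(Q+\gamma)^{-1}Q^{1/2}$. Then $\|D\|_\HS^2\lesssim h^{-p}\eta$ and
\[
\|P_hB-DQ^{1/2}\|^2=\|\gamma P_hB(Q+\gamma)^{-1}\|^2\lesssim\eta\gamma=h^{2s}.
\]
Hence
\begin{equation}\label{eq:tradeoff}
\cR_n(Q)\lesssim h^{2s}+\frac{1+\delta h^{-d}}{nh^p}.
\end{equation}
At $h_n=\max\{n^{-1/(2s+p)},(\delta/n)^{1/(2s+p+d)}\}$ the right side is of order $r_n$. Theorem~\ref{thm:general} gives the upper bound.

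\emph{Lower bound.} Fix a nonzero $G\in C_c^\infty((0,1)^p)$. If $d=0$, take $m=0$ and $\cX_0=(0,1)^p$. For $h$ at most a small constant $h_0$, place $\nu\asymp h^{-p}$ disjoint cubes $x_k+h(0,1)^p$ in $\cX_0$, and put
\begin{equation}\label{eq:bumps}
g_k(x)=c_1h^s(\partial_1^mG)\big((x-x_k)/h\big).
\end{equation}
Interpolation between $L_2$ and $H^{\lceil s\rceil}$ gives $\|\sum_k\theta_kg_k\|_\cH\le Cc_1\le1/2$ for all $\theta\in[-1,1]^\nu$, if $c_1$ is small. The matrix $\Omega$ is a multiple of the identity, of order $h^{2s+p}$. Lemma~\ref{lem:lower} and Jensen's inequality for the eigenvalues of $\Sigma$ give
\begin{equation}\label{eq:bumplower}
\fM_n\gtrsim\frac{h^{2s}}{1+nh^p\sum_k\cI(g_k)} .
\end{equation}
The supports are disjoint, so $\sum_k\cI(g_k)\lesssim h^{2s}$ under every design.

For $d>0$, put $\phi_h(t)=\min(1,h^mt^{-m/d})$. Since $m>d$, we have $\int_0^\infty\phi_h\lesssim h^d$. Conditioning on $X(u)$ and using (R4) gives, for $0<t-u\le t_0$,
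\begin{equation}\label{eq:decay}
\sum_k\big|E[g_k(X(u))g_k(X(t))]\big|\lesssim h^s\phi_h(t-u)\sum_kE|g_k(X(u))|\lesssim h^{2s}\phi_h(t-u).
\end{equation}
Thus $\sum_kE\{\int_Ig_k(X(t))dt\}^2\lesssim h^{2s+d}|I|$ when $|I|\le t_0$. The same holds for every interval $I\subset[0,1]$, by splitting it into at most $\lceil1/t_0\rceil$ pieces. Since $EJ\le L/\delta$, for all $d\ge0$ we have
\[
\sum_k\cI(g_k)\lesssim h^{2s}\min(1,h^d/\delta).
\]
At $h=h_0h_n$ the denominator in \eqref{eq:bumplower} is bounded, and so $\fM_n\gtrsim r_n$.

\subsection{Proof of Theorem~\ref{thm:negative}}

(a) Use \eqref{eq:bumps} with $m=0$ and $\cX_0=(0,1)^p$. The supports are disjoint and have diameter at most $\sqrt p\,h$. Hence $\sum_k\cI(g_k)\lesssim h^{2s}\omega(h)$, where
\[
\omega(h)=E\sum_j\frac1{|I_j|}\iint_{I_j^2}1\{|X(t)-X(u)|\le\sqrt p\,h\}\,dt\,du .
\]
The sum is at most one, so $\omega(h)\to0$ by dominated convergence. Taking $h=an^{-1/(2s+p)}$ in \eqref{eq:bumplower} gives $\liminf_nn^{2s/(2s+p)}\fM_n\ge ca^{2s}$, with $c$ independent of $a$. Let $a\to\infty$.

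(b) Lemma~\ref{lem:lower} with one function, and the splitting of intervals used above, give for every nonzero $g\in\cH$
\begin{equation}\label{eq:one}
\fM_n\gtrsim\frac{(Bg)^2}{\|g\|_\cH^2+n\cI(g)},\qquad \cI(g)\lesssim\int_0^{t_0}|\Gamma_t(g)|\,dt .
\end{equation}
Choose $\varphi\in C_c^\infty(-1,1)$ that is nonnegative and not identically zero on $(-1,0]$. Choose its values on $(0,1)$ so that its moments of orders $0,\dots,m-1$ vanish. It is then the $m$th derivative of a compactly supported function. Put $g_h(x)=\varphi((x_1-z)/h)\chi(x_2,\dots,x_p)$, where $\chi\ge0$ is a fixed nonzero smooth cutoff such that $g_h$ is supported in $\cX_0$ for small $h$. For $p=1$, take $\chi=1$.

By (R1) and interpolation, $Bg_h\gtrsim h$ and $\|g_h\|_\cH\lesssim h^{1/2-s}$. By (R1) and (R4), for $h'\le h$ and $0<|t|\le t_0$,
\begin{equation}\label{eq:cross}
\big|E[g_h(X(0))g_{h'}(X(t))]\big|\lesssim\min\{h',\,h(h')^m|t|^{-m/d}\}.
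\end{equation}
In particular $\cI(g_h)\lesssim h^{1+d}$. Taking $h\asymp n^{-1/(2s+d)}$ in \eqref{eq:one} proves the claim for $d>1$.

For $d=1$, the integral of \eqref{eq:cross} over $t$ is $O\{hh'(h'/h)^{1-1/m}\}$. Let $g=\sum_{l=l_0+1}^{l_0+k}2^lg_{2^{-l}}$ with a large fixed $l_0$. Then
\[
Bg\gtrsim k,\qquad \|g\|_\cH^2\lesssim2^{k(2s+1)},\qquad \cI(g)\lesssim\sum_{l,l'}2^{-|l-l'|(1-1/m)}\lesssim k .
\]
With $2^{k(2s+1)}\asymp n$, inequality \eqref{eq:one} gives $\fM_n\gtrsim k/n\asymp(\log n)/n$.

\subsection{Proof of Theorem~\ref{thm:visit}}

\emph{The moment identity.} Put $c_J=EJ(J-1)>0$. By (V1), the pairs $(T_k,T_j)$ with $1\le k<j\le J$ have constant intensity $c_J$ on $\{0<u<v<1\}$. Since $w(1)=0$, we have $\int_t^1\Psi(u,v)dv=w(t)V(t-u)$ for $t>u$. By Fubini's theorem and (C1), for $\varphi\in\cH$,
\begin{align*}
E\langle\hat b,\varphi\rangle
&=c_J\iint_{0<u<t<1}w(t)V(t-u)\,E[\varphi(X(u))F(t,X(t))]\,du\,dt\\
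&=c_J\int_0^{t_1}V(r)\,E[\varphi(X(0))\bar F(X(r))]\,dr .
\end{align*}
The second line uses that $t\ge\tau_0\ge t_1$ on the support of $w$. Similarly, $S=E\hat S$ satisfies
\[
\langle Sg,\varphi\rangle=c_J\int_0^{t_1}V(r)\,E[\varphi(X(0))g(X(r))]\,dr .
\]
Thus $e=\hat b-\hat S\bar F$ has mean zero.

\emph{Upper bound.} Put $l_n=V(0)\asymp\log n$ and $\eta=1/(l_nh^d)$, so that $\gamma=h^{2s}/\eta$. Let $S_0=(S+S^*)/2$. By (R2),
\[
\langle S_0g,g\rangle\ge c_Jl_n\int_0^{\kappa h^d}\Gamma_r(g)\,dr\ge0 .
\]
Hence \eqref{eq:short} gives $\|g\|_2^2+h^{2s}\|g\|_\cH^2\lesssim\eta\langle(S_0+\gamma)g,g\rangle$. With $Z=(S_0+\gamma)^{-1/2}$, this and \eqref{eq:sup} yield
\begin{equation}\label{eq:Z}
\|BZ\|^2\lesssim\eta,\qquad\sup_x\|ZK_x\|_\cH^2\lesssim\eta h^{-p}.
\end{equation}

Each subject's contribution to $Z\hat SZ$ has Hilbert--Schmidt norm $O(l_n\eta h^{-p})=O(h^{-d-p})$. For $n$ independent centered Hilbert space variables with norms at most $a$, the norm of their average exceeds $x$ with probability at most $2\exp\{-nx^2/(2a^2)\}$ \cite[Theorem 3.5]{Pinelis}. Therefore the event $\mathcal A=\{\|Z(\hat S-S)Z\|\le1/2\}$ satisfies
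\[
\Pr(\mathcal A^c)\le2\exp(-cnh^{2d+2p})=2\exp(-ch^{p-2s}/\log n).
\]
Since $s>p/2$, this is smaller than every power of $1/n$. By the truncation, $\mathcal A^c$ contributes negligibly to the risk. For large $n$, the truncation does not increase the error on $\mathcal A$.

The operator $Z(S+\gamma)Z$ is the identity plus a skew-adjoint operator. On $\mathcal A$, therefore, $Z(\hat S+\gamma)Z$ is coercive with constant $1/2$, and its inverse has norm at most $2$. Before truncation, $\tilde F-\bar F=(\hat S+\gamma)^{-1}(e-\gamma\bar F)$. Hence, on $\mathcal A$,
\[
\|\tilde F-\bar F\|_2^2\lesssim\eta\big(\|Ze\|_\cH^2+\gamma\|\bar F\|_\cH^2\big).
\]
By \eqref{eq:class}, $E[\{N(T_j)-N(T_k)\}^2\mid X,T]\le2M^2(T_j-T_k)$. Also $\int_0^1V^2\lesssim1$ and $\int_0^1rV'(r)^2dr=l_n$. Since $J\le L$, \eqref{eq:Z} gives
\[
E\|Ze\|_\cH^2\lesssim\frac{\eta h^{-p}}n\Big\{\iint_{0<u<v<1}\Psi(u,v)^2(v-u)\,du\,dv+\int_0^1V^2\Big\}\lesssim\frac{\eta h^{-p}l_n}{n}.
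\]
The risk is therefore $O\{h^{2s}+h^{-p-2d}/(nl_n)\}=O(r_n')$.

\emph{Lower bound.} Use the functions \eqref{eq:bumps} with the present $h$. Let $g=\sum_k\theta_kg_k$ with $\theta\in\{0,1\}^\nu$, and put $a=c_1h^s$. Let $P_g$ be the law of one subject's data under the rate $1+g$. Let $\mathcal G$ be the $\sigma$-field generated by $T$ and $X(T_0),\dots,X(T_J)$.

Given $\mathcal G$, the counts are a mixture of independent Poisson variables with means $|I_j|+A_jg$. Let $(A_j'g)_j$ be a conditionally independent copy of $(A_jg)_j$ given $\mathcal G$. The Poisson generating function gives
\[
1+\chi^2(P_g,P_0)=Ee^{\Xi},\qquad \Xi=\sum_j\frac{A_jg\,A_j'g}{|I_j|}.
\]
Since $|\Xi|\le1$, we have $e^\Xi\le1+\Xi+\Xi^2$. By the Cauchy--Schwarz inequality and conditional independence,
\begin{equation}\label{eq:chi}
\chi^2(P_g,P_0)\le E\sum_j\frac{\{E[A_jg\mid\mathcal G]\}^2}{|I_j|}+E\Big\{\sum_j\frac{E[(A_jg)^2\mid\mathcal G]}{|I_j|}\Big\}^2 .
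\end{equation}
The function $g$ is $ah^m\partial_1^m$ of a uniformly bounded function in $C_c^\infty(\cX_0)$. Apply (V2), conditioning also on $X(u)$ for the second bound:
\begin{align*}
|E[g(X(t))\mid\mathcal G]|&\lesssim a\sum_{j=0}^J\phi_h(|t-T_j|),\\
|E[g(X(t))g(X(u))\mid\mathcal G]|&\lesssim a^2\Big\{\phi_h(|t-u|)+\sum_{j=0}^J\phi_h(|t-T_j|)\Big\}.
\end{align*}
Integration gives
\[
|E[A_jg\mid\mathcal G]|\lesssim a\min(|I_j|,h^d),\qquad E[(A_jg)^2\mid\mathcal G]\lesssim a^2h^d|I_j| .
\]
Given $J$, each gap has a density at most $L$. The first term in \eqref{eq:chi} is thus $O(a^2h^{2d}\log n)$, and the second is $O(a^4h^{2d})$. The Kullback--Leibler divergence for $n$ subjects is at most
\[
n\chi^2(P_g,P_0)\le Cc_1^2\,nh^{2s+2d}\log n=Cc_1^2h^{-p},
\]
with $C$ independent of $c_1\le1$.

The Varshamov--Gilbert lemma provides at least $2^{\nu/8}$ nonzero vectors $\theta$ that differ from zero and from each other in at least $\nu/8$ coordinates. The corresponding functions are at squared $L_2$ distance at least of order $c_1^2h^{2s}$. For small $c_1$, every divergence is at most $1/16$ of the logarithm of their number. Fano's inequality then bounds the minimax risk below by a constant times that squared distance \cite[Lemma 2.9 and Theorem 2.5]{Tsybakov}. This is of order $r_n'$.

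\subsection{Proof of Proposition~\ref{prop:examples}}

In each case the marginal law is uniform. Stationarity is clear in (a) and (b). In (c) it holds because $\xi+Y(t)$ modulo $2$ is a L\'evy process on the circle with a uniform start.

(a) Each coordinate has transition operator $e^{-at}\mathrm{Id}+(1-e^{-at})E$, where $a$ is the Poisson rate. This operator is nonnegative definite, and so is its tensor power. Hence (R2) holds. The conditional probability of any change within time $|t|$ is at most $pa|t|$, which gives (R3).

(b) Mehler's formula gives $\Gamma_t(g)=\sum_{\mathbf k}r(t)^{|\mathbf k|}g_{\mathbf k}^2$, where the $g_{\mathbf k}$ are the Hermite coefficients of $g\circ\Phi$. Choose $t_0$ so small that $r\ge1/2$ and $1-r(t)\asymp t^{2H}$ on $[0,t_0]$. Then (R2) holds. Write $Y(t)=r(t)Y(0)+\{1-r(t)^2\}^{1/2}\zeta$, with $\zeta$ standard normal and independent of $Y(0)$. Since $\sup_y|\Phi(ry)-\Phi(y)|\lesssim1-r$ for $r\ge1/2$, each coordinate moves by at most $C|t|^H(1+|\zeta|)$. This gives (R3).

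Let $\cX_0$ have closure in $(0,1)^p$. In the Gaussian coordinates, $\partial_1$ becomes $\Phi'(y_1)^{-1}\partial_{y_1}$, whose coefficient is smooth on the relevant compact set. Suppose that the first Gaussian coordinate has conditional variance $v\le1$. Integrating by parts $m$ times bounds the conditional mean of $\partial_1^mG(X(t))$ by $Cv^{-m/2}\|G\|_\infty$. Taking $v=1-r(t)^2$ proves (R4).

For (V2) it remains to show that $v\gtrsim\epsilon^{2H}$ when all conditioning times are at distance at least $\epsilon\le1$ from $t$. We use the argument of Pitt \cite{Pitt}. Take $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$. For any real $c_l$, Fourier inversion gives
\[
1=\frac1{2\pi}\int\epsilon\hat\varphi(\epsilon\omega)\Big\{1-\sum_lc_le^{i\omega(u_l-t)}\Big\}d\omega .
\]
Apply the Cauchy--Schwarz inequality with the spectral density as weight. The result is $1\lesssim\epsilon^{-2H}\operatorname{Var}\{Y(t)-\sum_lc_lY(u_l)\}$, as required.

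(c) The Fourier multipliers of a symmetric stable semigroup are positive, which gives (R2). The folding map is $1$-Lipschitz, so self-similarity gives (R3). Take $m>\alpha$ even. Then $G\circ\operatorname{fold}$ is smooth, and $(\partial_1^mG)\circ\operatorname{fold}=\partial_1^m(G\circ\operatorname{fold})$. It suffices to bound the $L_1$ norm of the $m$th derivative of the conditional density of $Y(t)$, given $\xi$ and the unfolded values at the conditioning times.

Let $q_t$ be the density of $Y(t)$. The conditional density is a translate of one such density, or a normalized product of two translates. The time indices are the distances to the adjacent conditioning times; call the smallest $\epsilon$. For $\alpha<2$ we have $|q_t^{(k)}|\le C_kt^{-k/\alpha}q_t$. This follows by scaling from the standard bounds $q_1(y)\asymp(1+|y|)^{-1-\alpha}$ and $|q_1^{(k)}(y)|\lesssim(1+|y|)^{-1-\alpha-k}$; see \cite[Section 2]{CZ}. Leibniz's rule gives the required bound $C\epsilon^{-m/\alpha}$. For $\alpha=2$, the conditional law is Gaussian with variance at least $c\epsilon$, which gives the same bound. This proves (R4) and (V2).

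\subsection{Proof of Proposition~\ref{prop:diffusion}}

We use two classical facts about the transition density of $Y$. It has a Gaussian lower bound \cite{Aronson}, so the density $\pi_t$ of $Y(t)$ is bounded away from zero on $[0,1]^p$, uniformly in $t\le1$. Its $m$th derivatives in the forward variable over a lag $t$ have $L_1$ norm $O(t^{-m/2})$ \cite[Chapter 9]{Friedman}. The second fact gives \eqref{eq:decay} with $d=2$ and $m=3$. The rest of that lower bound argument does not use stationarity, so $\fM_n\gtrsim r_n$.

For the upper bound, take $\varphi\in C_c^\infty((0,1)^p)$ and put $\mathbf j_t=\frac12\operatorname{div}(\sigma\sigma^\top\varphi)-b\varphi$. For $I=(u,u']$, define
\[
a_I=\frac{\varphi(Y(u))}{\pi_u(Y(u))}+\int_I\frac{(\sigma^{-1}\mathbf j_r)(Y(r))}{\pi_r(Y(r))}\cdot d\mathbb W(r).
\]
Then $Ea_I^2\lesssim\|\varphi\|_2^2+|I|\,\|\varphi\|_{H^1}^2$. Let $t\in I$, let $g$ be bounded with all its derivatives, and put $v_r(y)=E[g(Y(t))\mid Y(r)=y]$. It\^o's formula and isometry, integration by parts and the backward equation give
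\[
E[a_Ig(Y(t))]=\int\varphi v_u+\int_u^t\!\!\int\mathbf j_r\cdot\nabla v_r\,dr
=\int\varphi v_u+\int_u^t\!\!\int\varphi\,\partial_rv_r\,dr=\int\varphi g .
\]
The identity extends to bounded continuous $g$. Since $T_J=1$, it gives $\int\varphi\bar F=E\sum_ja_{I_j}A_jF$. By the Cauchy--Schwarz inequality, the quadratic form
\[
\cQ'(g)=\sup_{\varphi\ne0}\frac{(\int\varphi g)^2}{\|\varphi\|_2^2+\delta\|\varphi\|_{H^1}^2}
\]
satisfies $\cQ'(\bar F)\lesssim\cI(F)$. So Lemma~\ref{lem:upper} applies to its operator $Q'$.

Let $\chi\in C_c^\infty((0,1)^p)$ equal one on $\cX_0$, and let $P$ be the Fourier projection on frequencies at most $1/h$. The choice $\varphi=\chi P(\chi g)$ gives $\|P(\chi g)\|_2^2\lesssim(1+\delta h^{-2})\cQ'(g)$. Also $\|\chi g-P(\chi g)\|_2\lesssim h^s\|g\|_\cH$. Thus \eqref{eq:interp} holds for $Q'$ with $d=2$, and so does \eqref{eq:tradeoff}. Hence $\fU_n\lesssim r_n$.

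\end{document}
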